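\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}\,}
\DeclareMathOperator*{\hilb}{hilb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Mutual Information as Shared Vocabulary:\\
The Limits of Consistent Tokenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\k{e}bowski asked whether a consistent tokenization can provide both a
universal code and a bound for its mutual information in terms of the
vocabulary size. We settle this question for finite alphabets, taking
consistency to mean that the vocabulary of a concatenation of length $n$
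differs from the union of the two vocabularies by $n^{o(1)}$ words.
First, we construct a source-independent tokenization and a universal
code, both running in polynomial time, whose mutual information equals
the number of shared words up to a factor $O(\log n)$ and a
polylogarithmic term, for all pairs of strings. Second, we prove that the
power of the logarithm cannot be lowered, and that every consistent
solution with a polylogarithmic factor has an almost linear vocabulary on
every stationary source with a positive entropy rate. Third, we allow
weighted words and show that the total weight of distinct substrings can
itself be the length of a universal code, up to $O(n/\log^2 n)$. For such
vocabularies, the optimal worst-case weight created by one concatenation
is $(\ln m)\,n/(\ln n\cdot\ln\ln n\cdots)$ in the sense of the upper
limit, where $m$ is the alphabet size. Finally, we show that a learned
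vocabulary, which is not consistent, attains the true Hilberg exponent on
Markov and Santa Fe sources.
\end{abstract}

\section{Introduction}
\label{secIntro}

A grammar-based code describes a text by a list of words and a recipe for
putting them together \cite{KiefferYang}. If two texts are encoded
jointly, the list is paid for once rather than twice. Hence the number of
bits saved, called the mutual information of the code, is controlled by
the size of the list. D\k{e}bowski \cite{Debowski11} used this
observation to connect two power laws of natural language. Hilberg's law
concerns the mutual information between adjacent portions of a text
\cite{Hilberg}, and Heaps' law concerns the number of distinct words
\cite{Heaps}. For minimal grammars, the first law essentially implies
the second. Later versions of this theorem count the parameters of
estimated Markov or unifilar models \cite{Debowski18,Debowski21}, and the
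same circle of ideas has been applied to neural scaling
\cite{Debowski25}.

The words of a minimal grammar result from a global optimization, so
nothing guarantees that they survive when the text is extended. In
\cite{Local}, the power-law rate of mutual information is placed between
the rate of the vocabulary and that of a certain intersection of
vocabularies. It is left open whether the two rates agree. The same paper
finds a false power law, driven by the entropy rate, and ends with the
question that motivates it: is there a \emph{consistent} tokenization
that gives a universal code together with a bound for mutual information
in terms of the vocabulary size?

Consistency is not defined in \cite{Local}. We adopt the property that
orthographic words have. When two texts are joined, the resulting
vocabulary is the union of their vocabularies, except for a few words
produced or destroyed at the junction. The number, or more generally the
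weight, of these exceptions will be called the defect. The alphabet is
finite throughout and $n$ is the text length. Our results fall into four
groups.

\begin{itemize}
\item In Section \ref{secTokenization}, we answer the question in the
  affirmative. We give a polynomial-time tokenization with defect
  $O(\log n\log^* n)$ and a polynomial-time universal code. For all pairs
  of strings, the mutual information of the code lies between the number
  of shared words and $O(\log n)$ times that number, up to
  polylogarithmic terms. So the code, the vocabulary, and the
  intersection of vocabularies have the same power-law rate on every
  stationary source.

\item In Section \ref{secBounds}, we bound all possible solutions,
  computable or not. For weighted words with defect $n^{\gamma+o(1)}$,
  where $\gamma\in[0,1)$ is rational, the least achievable power of
  $\log n$ in the bound is exactly $1-\gamma$. More importantly, for any
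  such solution the vocabulary is at least the code length divided by
  that power of $\log n$, up to a constant factor and a sublinear power
  of $n$. It is therefore almost linear whenever the entropy rate is
  positive. A false power law is thus forced by the very requirements of
  the question. We also show, with no code involved, that Heaps' law for
  a consistent vocabulary cannot imply Hilberg's law, unless it holds for
  no stationary source at all.

\item In Section \ref{secMeasure}, we remove the logarithmic factor. We
  assign fixed weights to all strings so that the weight of the set of
  substrings of a text is the length of a universal code, up to
  $O(n/\log^2 n)$. The defect is $(\ln m+o(1))\,n/\Lambda(n)$ at most,
  where $\Lambda(n)=\ln n\cdot\ln\ln n\cdots$. No vocabulary whose weight
  is a code length has a smaller constant at all large $n$. The
  construction is also optimal in expectation, for all stationary sources
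  simultaneously.

\item In Section \ref{secLearned}, we confirm that consistency is the
  obstacle. A vocabulary of contexts learned from the text has the same
  power-law rate as its code on every stationary source. This rate equals
  the true Hilberg exponent for Markov and Santa Fe sources.
\end{itemize}

Several tools are borrowed. The parsing in Section \ref{secParsing} is a
variant of locally consistent parsing \cite{Mehlhorn,Cormode}, based on
deterministic coin tossing \cite{ColeVishkin}. Counts of distinct
substrings were related to Lempel-Ziv compression in
\cite{Raskhodnikova}. The analogy between information and set measure is
developed in \cite{Yeung}, and vocabulary size was proposed as an
information measure for texts in \cite{Steudel}. Our function $\Lambda$
is familiar from the universal prior for integers \cite{RissanenPrior}.
Section \ref{secLearned} uses the standard context tree code
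\cite{RissanenContext,CsiszarTalata} with an enlarged penalty, as in
\cite{BarronCover}. As far as we know, the two-sided bound for a
universal code and the results of Sections \ref{secBounds} and
\ref{secMeasure} are new.

\section{Consistent tokenization}
\label{secTokenization}

Section \ref{secTransforms} fixes the notation and states the existence
theorem. Section \ref{secParsing} describes the tokenization and Section
\ref{secCode} describes the code.

\subsection{Vocabulary transforms}
\label{secTransforms}

The alphabet $\X$ has $m\ge 2$ letters. We write $\log$ for the binary
logarithm, $\log^* n$ for the number of its iterations that bring $n$
below $1$, and $\#A$ for the cardinality of $A$. Put
$L(n):=\lceil\log(n+1)\rceil$. Implicit constants never depend on the
strings. A code is a prefix-free map $B:\X^+\to\{0,1\}^*$. It is
polynomial-time if encoding and decoding take time polynomial in the text
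length. Its mutual information is
\begin{align}
  J_B(u;v):=\abs{B(u)}+\abs{B(v)}-\abs{B(uv)}.
\end{align}

Let $h$ denote the entropy rate of a stationary process
$(X_i)_{i\in\mathbb{Z}}$ over $\X$. A code is universal if
$\abs{B(X_1^n)}/n\to h$ almost surely and in expectation for every
stationary ergodic process. We define
\begin{align}
  \hilb F(n):=\limsup_{n\to\infty}\frac{\log\max\{1,F(n)\}}{\log n}.
\end{align}
The following facts are standard, see \cite[Theorem 1, Section 3.1, and
Appendix A]{Local}.
\begin{itemize}
\item[(F1)] Every code satisfies $\E\abs{B(X_1^n)}\ge H(X_1^n)\ge nh$.
  For an ergodic process, $\liminf_n\abs{B(X_1^n)}/n\ge h$ almost surely.
\item[(F2)] Suppose that for each $k$ there is $r_k(n)=o(n)$ such that
  \begin{align}
    \label{Criterion}
    \abs{B(x_1^n)}\le r_k(n)-\sum_{i=k+1}^n\log\pi(x_i|x_{i-k}^{i-1})
  \end{align}
  for all strings $x_1^n$ and all conditional distributions $\pi$. Then
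  $B$ is universal, and $\E\abs{B(X_1^n)}/n\to h$ for every stationary
  process.
\item[(F3)] If $F(n)/n\to f$ and $F(n)\ge nf$ then
  $\hilb\,(F(n)-nf)=\hilb\,(2F(n)-F(2n))$.
\end{itemize}
The Hilberg exponents of the process and of the code are
\begin{align}
  \beta_H&:=\hilb I(X_1^n;X_{n+1}^{2n}),
  &
  \beta_B&:=\hilb\E J_B(X_1^n;X_{n+1}^{2n}).
\end{align}
For a code that satisfies (\ref{Criterion}), the three facts give
\begin{align}
  \label{BetaB}
  \beta_B=\hilb\,(\E\abs{B(X_1^n)}-nh)\ge\beta_H.
\end{align}

For a sequence $T=(t_1,\ldots,t_p)$, let $M(T)$ be the logarithm of the
number of its distinct rearrangements. We have $M(T)+M(T')\le M(TT')$.
Inserting one item increases $M(T)$ by an amount between $0$ and
$\log(p+1)$. Moreover, if $q\ge 0$ sums to at most $1$ then
\begin{align}
  \label{Multinomial}
  M(T)\le-\sum_{i=1}^p\log q(t_i),
\end{align}
since all rearrangements have the same product probability.

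\begin{definition}[vocabulary transform and defect]
  A vocabulary transform $\Sigma$ maps each text $u\in\X^+$ to a finite
  set $\Sigma(u)$ of strings, called words. Each word $z$ has a fixed
  weight $\norm{z}\ge 0$, and $\norm{A}:=\sum_{z\in A}\norm{z}$. The
  defect of $\Sigma$ is
  \begin{align}
    \delta(n):=\max_{\abs{uv}\le n}
    \norm{\Sigma(uv)\,\triangle\,(\Sigma(u)\cup\Sigma(v))},
  \end{align}
  where $\triangle$ is the symmetric difference. The transform is
  consistent if $\delta(n)\le n^{o(1)}$. Its Heaps exponent for a given
  process is $\beta_\Sigma:=\hilb\E\norm{\Sigma(X_1^n)}$.
\end{definition}

For example, splitting a text at spaces gives $\delta(n)\le 3$ for unit
weights.

\begin{theorem}
  \label{theoExistence}
  Let $\gamma\in[0,1)$ be rational and let
  $\norm{z}=\lceil\abs{z}^\gamma\rceil$. There are a polynomial-time
  vocabulary transform $\Sigma$ and a polynomial-time code $B$ that
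  satisfies (\ref{Criterion}), and so is universal, such that
  \begin{align}
    \max_{\abs{u}=n}\norm{\Sigma(u)}&=o(n),
    &
    \delta(n)&=O(n^\gamma\log n\log^* n),
  \end{align}
  and for all strings $u,v$ with $\abs{uv}=n$, we have
  \begin{align}
    \label{Lower}
    J_B(u;v)&\ge\norm{\Sigma(u)\cap\Sigma(v)}-\delta(n),
    \\
    \label{Upper}
    J_B(u;v)&\le O\big((\log n)^{1-\gamma}\big)
    \norm{\Sigma(u)\cap\Sigma(v)}+O(n^\gamma\log^3 n).
  \end{align}
\end{theorem}

The case $\gamma=0$, where words are simply counted, answers the question
of \cite{Local}. The proof follows two lemmas on parsing.

\subsection{Parsing}
\label{secParsing}

A factorization of a text is a sequence $(t_1,\ldots,t_p)$ of nonempty
strings, called tokens, whose concatenation is the text. The $p-1$ places
between tokens are called cuts. One round of parsing erases some cuts as
follows.
\begin{enumerate}
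\item Every maximal run of two or more equal tokens is fused into one
  token. The other tokens form maximal stretches, in which neighbors are
  different.
\item Within each stretch, let $c_0(i)$ be the rank of $t_i$ in the
  length-lexicographic order. Put $c_{q+1}(i):=2e+b$, where $e\ge 0$ is
  the lowest bit position at which $c_q(i)$ and $c_q(i+1)$ differ and $b$
  is that bit of $c_q(i)$. If $t_i$ ends the stretch, we take $e=0$. The
  priority of $i$ is $6q+c_q(i)$ for the least $q$ with $c_q(i)<6$.
\item In the order of increasing priority, $t_i$ is fused with $t_{i+1}$
  if they lie in one stretch and neither has been fused in this round.
\end{enumerate}

By induction, neighbors in a stretch have different values of $c_q$. If
all $c_q(i)$ are below $2^r$ then all $c_{q+1}(i)$ are below $2r$. Hence
for a text of length at most $n$, the priorities are well defined and of
order $O(\log^* n)$. Neighbors have different priorities, so step 3 is
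unambiguous. We need two properties of a round.
\begin{itemize}
\item[(P1)] No two consecutive tokens both remain unfused. Thus among any
  three consecutive cuts at least one is erased, and the new number $p'$
  of tokens satisfies $p'-1\le\frac23(p-1)$.
\item[(P2)] There is $R=O(\log^* n)$ such that the fate of a cut depends
  only on the $R$ nearest tokens on each side, or on all tokens on that
  side if there are fewer.
\end{itemize}
Property (P1) is immediate from step 3. For (P2), note that $c_q(i)$
depends on the tokens within distance $q+2$. The decision at $i$ depends
on the decision at $i\pm1$ only if that position has a smaller priority,
and chains of decreasing priorities have length $O(\log^* n)$.

Let $T_0(u)$ be the factorization of $u$ into letters and let $T_j(u)$
result from $j$ rounds. For $\abs{u}=n$, it has at most $1+(2/3)^jn$
tokens, and just one for $j\ge j_*:=\lceil\log_{3/2}n\rceil$. Let
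$\Sigma_j(u)$ be the set of tokens of $T_0(u),\ldots,T_j(u)$ and put
$\Sigma(u):=\Sigma_{j_*}(u)$. Every word of $\Sigma_j(u)$ is a letter, a
concatenation of two shorter words of $\Sigma_j(u)$, or a power of one.
So $\Sigma(u)$ defines a straight-line grammar with run-length rules.

\begin{lemma}[junction]
  \label{lemJunction}
  Let $\abs{uv}\le n$ and $s:=4R+6$. For every $j$, we may write
  \begin{align}
    T_j(u)&=UU', & T_j(v)&=V'V, & T_j(uv)&=UWV,
  \end{align}
  where each of the sequences $U'$, $V'$, $W$ has at most $s$ tokens.
\end{lemma}
\begin{proof}
  For $j=0$, take $U'$, $V'$, $W$ empty. Suppose that the claim holds for
  $j$. Call a cut safe if it lies in $U$ and is followed by at least $R$
  tokens of $U$, or if it lies in $V$ and is preceded by at least $R$
  tokens of $V$. By (P2), a safe cut has the same fate in $uv$ as in $u$
  or $v$. Let the new $U$ consist of the new tokens before the last
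  surviving safe cut of $U$, or let it be empty if there is no such cut.
  Define the new $V$ symmetrically.

  All cuts inside the new $W$ are survivors among the unsafe cuts. These
  are consecutive and there are at most $s+2R$ of them. By (P1), the new
  $W$ has at most $\frac23(s+2R)+2=s$ tokens. The same count applies to
  $U'$ and $V'$.
\end{proof}

Consequently, for every $j$,
\begin{align}
  \label{Defect}
  \#\big(\Sigma_j(uv)\,\triangle\,(\Sigma_j(u)\cup\Sigma_j(v))\big)
  \le d(n):=3s(j_*+1)=O(\log n\log^* n).
\end{align}

\begin{lemma}[sublinearity]
  \label{lemSize}
  Uniformly in $u\in\X^n$, we have $\#\Sigma_j(u)=O(n/\log^2 n)$ for each
  fixed $j$, and $\norm{\Sigma(u)}=o(n)$ for the weights of Theorem
  \ref{theoExistence}.
\end{lemma}
\begin{proof}
  Let $N_j(l)$ be the number of strings of length at most $l$ that belong
  to $\Sigma_j(u)$ for some text $u$. Then $N_0(l)=m$ and
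  $N_{j+1}(l)\le N_j(l)\,(1+N_j(l)+l)$. So $N_j(l)$ is bounded by a
  polynomial in $l$. Take $l=\log^2 n$. Each factorization has at most
  $n/l$ tokens longer than $l$, and their weight is at most
  $2nl^{\gamma-1}$. This proves the first claim and shows that
  $\norm{\Sigma_j(u)}=o(n)$ for each fixed $j$.

  By concavity, a factorization with $p$ tokens has weight at most
  $2n^\gamma p^{1-\gamma}$. Thus the rounds after the $j$-th contribute
  at most $2j_*n^\gamma+O((2/3)^{j(1-\gamma)}n)$. It remains to let
  $j\to\infty$.
\end{proof}

\subsection{The code}
\label{secCode}

\begin{proof}[Proof of Theorem \ref{theoExistence}]
  The claims about $\Sigma$ follow from (\ref{Defect}) and Lemma
  \ref{lemSize}. We build the code in three steps.

  \emph{Step 1.} Given $j$, we describe $u\in\X^n$ by the numbers $n$ and
  $\#\Sigma_j(u)\le 2n$, one rule per word, the frequency of each word in
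  $T_j(u)$, and the rank of $T_j(u)$ among its rearrangements. We add one
  flag bit for later use. For a suitable integer $c$, this description
  can be made self-delimiting and padded to length
  \begin{align}
    F_j(u):=c\,L(n)\,\#\Sigma_j(u)+\lceil M(T_j(u))\rceil.
  \end{align}
  Put $F(u):=\min_jF_j(u)$.

  Let $\abs{uv}\le n$ and let $j$ be optimal for $uv$. By (\ref{Defect}),
  \begin{align}
    \#\Sigma_j(u)+\#\Sigma_j(v)
    \le\#\Sigma_j(uv)+\#(\Sigma(u)\cap\Sigma(v))+d(n).
  \end{align}
  By Lemma \ref{lemJunction} and the properties of $M$,
  \begin{align}
    M(T_j(u))+M(T_j(v))
    &\le M(U)+M(V)+2s\log n
    \nonumber\\
    &\le M(T_j(uv))+2s\log n.
  \end{align}
  Since $L$ is nondecreasing, we obtain
  \begin{align}
    \label{StepOne}
    F(u)+F(v)-F(uv)\le O(\log n)\,[\#(\Sigma(u)\cap\Sigma(v))+d(n)].
  \end{align}

  \emph{Step 2.} Like the wrapped codes of \cite{Local}, the code can be
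  made subadditive. Let $F^*(u)$ be the minimum of $\sum_iF(u_i)$ over
  all ways of writing $u=u_1\cdots u_r$. It is a code length, as the flag
  bit can mark the last piece, and it is found by dynamic programming.
  Clearly
  \begin{align}
    J^*:=F^*(u)+F^*(v)-F^*(uv)\ge 0.
  \end{align}
  Take an optimal splitting of $uv$. If no piece crosses the junction
  then $J^*=0$. Otherwise the crossing piece is $u'v'$, where $u'$ is a
  suffix of $u$ and $v'$ is a prefix of $v$, and
  $J^*\le F(u')+F(v')-F(u'v')$. By (\ref{Defect}), each of the sets
  $\Sigma(u')\setminus\Sigma(u)$ and $\Sigma(v')\setminus\Sigma(v)$ has
  at most $d(n)$ elements. So (\ref{StepOne}) yields
  \begin{align}
    \label{StepTwo}
    0\le J^*\le O(\log n)\,[\#(\Sigma(u)\cap\Sigma(v))+d(n)].
  \end{align}

  \emph{Step 3.} We append $\norm{\Sigma(u)}$ zeros, so that
  $\abs{B(u)}=F^*(u)+\norm{\Sigma(u)}$. Then $J_B(u;v)$ differs from
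  $J^*+\norm{\Sigma(u)\cap\Sigma(v)}$ by at most $\delta(n)$. This gives
  (\ref{Lower}), and also (\ref{Upper}) for $\gamma=0$. For $\gamma>0$,
  at most $2n^\gamma$ strings are shorter than $\gamma\log_mn$, so
  \begin{align}
    \#(\Sigma(u)\cap\Sigma(v))\le 2n^\gamma
    +(\gamma\log_mn)^{-\gamma}\norm{\Sigma(u)\cap\Sigma(v)}.
  \end{align}
  Substituting into (\ref{StepTwo}) gives (\ref{Upper}).

  It remains to check (\ref{Criterion}). Fix $k$ and $\pi$, and apply
  (\ref{Multinomial}) with
  \begin{align}
    q(z):=\frac{m^{-\min\{k,\abs{z}\}}}{\abs{z}(\abs{z}+1)}
    \prod_{i=k+1}^{\abs{z}}\pi(z_i|z_{i-k}^{i-1}).
  \end{align}
  If $T_j(x_1^n)$ has $p$ tokens, concavity of the logarithm yields
  \begin{align}
    M(T_j(x_1^n))\le pk\log m+2p\log\Big(\frac np+1\Big)
    -\sum_{i=k+1}^n\log\pi(x_i|x_{i-k}^{i-1}).
  \end{align}
  Since $p\le 1+(2/3)^jn$, the first two terms are at most
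  $(\epsilon_j+o(1))n$, where $\epsilon_j\to 0$. By Lemma \ref{lemSize},
  the other parts of $F_j(x_1^n)+\norm{\Sigma(x_1^n)}$ are $o(n)$ for
  each fixed $j$. Minimizing over $j$ gives (\ref{Criterion}).
\end{proof}

\noindent\emph{Remark:} The padding in Step 3 serves only the lower bound
(\ref{Lower}). Without it, the code is still universal and satisfies
(\ref{StepTwo}).

\begin{corollary}
  \label{corExponents}
  For $\gamma=0$ and every stationary process,
  \begin{align}
    \beta_H\le\beta_B
    =\hilb\E\#\big(\Sigma(X_1^n)\cap\Sigma(X_{n+1}^{2n})\big)
    =\beta_\Sigma.
  \end{align}
\end{corollary}
\begin{proof}
  The inequality is (\ref{BetaB}) and the first equality follows from
  (\ref{Lower})--(\ref{Upper}). Put $V(n):=\E\#\Sigma(X_1^n)=o(n)$. The
  expected size of the intersection differs from $2V(n)-V(2n)$ by at most
  $\delta(2n)$, so (F3) gives the second equality.
\end{proof}

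\section{Vocabulary bounds}
\label{secBounds}

We turn to limitations that apply to all vocabulary transforms, with no
assumption of computability. Section \ref{secRepetition} bounds the
vocabulary from below and Section \ref{secFactor} shows that the factor
in (\ref{Upper}) is essentially optimal. Section \ref{secFalse} dispenses
with the code altogether.

\subsection{Repeated texts}
\label{secRepetition}

A universal code must eventually compress a text that is repeated over
and over. The savings have to be covered by the vocabulary, but
repetition brings few new words. So the words must be present from the
start. This argument needs much less than consistency: it suffices that
doubling a text multiplies its vocabulary by a factor less than two.

\begin{theorem}
  \label{theoRigidity}
  Let $B$ be a universal code and let $\Sigma$ be a vocabulary transform.
  Suppose that there are constants $\rho<2$, $\kappa<1$, $a\ge 0$, and
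  $c$ such that for all $n$ and all $u\in\X^n$,
  \begin{align}
    \label{Doubling}
    \norm{\Sigma(uu)}&\le\rho\norm{\Sigma(u)}+cn^\kappa,
    \\
    \label{MIBound}
    J_B(u;u)&\le c(\log 2n)^a\norm{\Sigma(uu)}+cn^\kappa.
  \end{align}
  Then for all $u\in\X^n$,
  \begin{align}
    \label{Rigidity}
    \abs{B(u)}\le O\big((\log 2n)^a\big)\,[\,\norm{\Sigma(u)}+n^\kappa].
  \end{align}
  In particular, $\E\norm{\Sigma(X_1^n)}=\Omega(n/\log^an)$ for every
  stationary process with $h>0$. For an ergodic process with $h>0$, the
  same lower bound holds for $\norm{\Sigma(X_1^n)}$ almost surely.
\end{theorem}
\begin{proof}
  We may assume that $\rho>2^\kappa$. Let $u_i$ consist of $2^i$ copies
  of $u$. Iterating (\ref{Doubling}) gives
  \begin{align}
    \label{Iterated}
    \norm{\Sigma(u_i)}
    \le\rho^i\Big(\norm{\Sigma(u)}+\frac{cn^\kappa}{\rho-2^\kappa}\Big).
  \end{align}
  A uniformly random shift of the periodic sequence $\ldots uuu\ldots$ is
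  a stationary ergodic process with $h=0$. It starts with $uuu\ldots$
  with a positive probability, so $2^{-i}\abs{B(u_i)}\to 0$ by
  universality. Hence we have the telescoping series
  \begin{align}
    \abs{B(u)}=\sum_{i=0}^\infty 2^{-i-1}J_B(u_i;u_i).
  \end{align}
  Apply (\ref{MIBound}), (\ref{Iterated}), and
  $\log(2^{i+1}n)\le(i+1)\log 2n$. Since $\sum_i(i+1)^a(\rho/2)^i$
  converges, we obtain (\ref{Rigidity}). The other claims follow by (F1).
\end{proof}

\noindent\emph{Remark:} Any transform with $\delta(n)=O(n^\kappa)$
satisfies (\ref{Doubling}) with $\rho=1$. Thus every consistent solution
with a polylogarithmic factor has Heaps exponent $1$ for a fair coin,
just as for a Hilberg source of positive entropy rate. This includes the
solution of Theorem \ref{theoExistence}. Its exponents in Corollary
\ref{corExponents} can be less than $1$ only if $h=0$.

\subsection{The optimal factor}
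\label{secFactor}

Let us denote the weight created at a junction by
\begin{align}
  N(u,v):=\norm{\Sigma(uv)\setminus(\Sigma(u)\cup\Sigma(v))}
  \le\delta(\abs{uv}).
\end{align}

\begin{lemma}[dyadic bound]
  \label{lemDyadic}
  Let $k\le n$ be powers of two and let $u\in\X^n$. Then
  \begin{align}
    \norm{\Sigma(u)}\le\sum_{z\in\X^k}\norm{\Sigma(z)}+\sum_yN(y',y''),
  \end{align}
  where $y$ runs over the blocks in the partitions of $u$ into blocks of
  length $2k,4k,\ldots,n$, and $y',y''$ are the halves of $y$.
\end{lemma}
\begin{proof}
  Take a word of $\Sigma(u)$. Starting from $u$, pass repeatedly to a
  half whose vocabulary contains this word. Either we reach a block of
  length $k$, or we stop at a block $y$ for which the word is counted in
  $N(y',y'')$.
\end{proof}

We will use the lemma with the power of two $k=k(n)$ that lies in
$(\frac14\log_mn,\frac12\log_mn]$, so that $\#\X^k\le\sqrt n$.

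\begin{theorem}
  \label{theoFactor}
  Suppose that $\delta(n)\le n^{\gamma+o(1)}$, where $0\le\gamma<1$, and
  that a universal code satisfies (\ref{MIBound}) with some $\kappa<1$.
  Then $a\ge 1-\gamma$.
\end{theorem}
\begin{proof}
  Fix $\gamma<\gamma'<1$ and assume without loss of generality that
  $\kappa\ge\gamma'$. Let $n$ be a power of two. Lemma \ref{lemDyadic}
  with $k=1$ shows that $\norm{\Sigma(z)}=O(\abs{z})$ when $\abs{z}$ is a
  power of two. With $k=k(n)$, it then gives
  \begin{align}
    \norm{\Sigma(u)}\le O(k\sqrt n)
    +\sum_{i\ge 1}\frac{n}{2^ik}\,O\big((2^ik)^{\gamma'}\big)
    =O\big(n(\log n)^{\gamma'-1}\big)
  \end{align}
  for all $u\in\X^n$. By the Kraft inequality, some $u\in\X^n$ has
  $\abs{B(u)}\ge n$. Now (\ref{Rigidity}) implies $a\ge 1-\gamma'$.
\end{proof}

By Theorem \ref{theoExistence}, the value $a=1-\gamma$ is attained for
every rational $\gamma$.

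\subsection{False Heaps' law}
\label{secFalse}

One might hope to escape Theorem \ref{theoRigidity} by dropping the
pointwise bound and asking only that the Heaps and Hilberg exponents be
related. The next theorem shows that they cannot be made equal.

\begin{theorem}
  \label{theoChopped}
  For every stationary process $X$, there is a stationary ergodic process
  $Y$ with $\sup_nI(Y_1^n;Y_{n+1}^{2n})<\infty$ such that every
  consistent vocabulary transform satisfies
  \begin{align}
    \beta_\Sigma(Y)\ge\frac{\beta_\Sigma(X)}{4-3\beta_\Sigma(X)}.
  \end{align}
\end{theorem}
\begin{proof}
  Let $Y$ be the stationary concatenation of independent segments. A
  segment has length $k$ with probability proportional to $k^{-4}$, and
  is then distributed as $X_1^k$. The current segment together with the
  position in it forms an irreducible, positive recurrent Markov chain,
  so $Y$ is ergodic. The state of this chain separates the past from the
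  future. The length of the current segment has probabilities
  proportional to $k^{-3}$, hence a finite mean. Thus the state has a
  finite entropy, which bounds the mutual information.

  If a text of length at most $n$ is cut into $r$ pieces, its vocabulary
  differs from the union of their vocabularies by weight at most
  $r\delta(n)$. In particular, $\beta:=\beta_\Sigma(X)\le 1$. Assume
  $\beta>0$ and fix $0<b<b'<\beta$. Consider the infinitely many $n$ with
  $\E\norm{\Sigma(X_1^n)}\ge n^{b'}$. Put $k:=\lceil n^{1-b}\rceil$,
  $r:=\lceil n/k\rceil$, $p_z:=P(z\in\Sigma(X_1^k))$, and
  \begin{align}
    A:=\sum_z\norm{z}\min\{1,rp_z\}.
  \end{align}
  Extend $X_1^n$ to $X_1^{rk}$ and cut it into $r$ blocks. The union
  bound gives $n^{b'}\le A+(r+1)\delta(2n)$. Since $r=O(n^b)$, we have
  $A\ge n^{b'}/2$ for large $n$.

  By Wald's identity, the expected time in which $Y$ completes $r$
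  segments of length $k$ is $O(rk^4)$. So for some $n'=O(rk^4)$, block
  $Y_1^{n'}$ contains $r$ such segments with probability at least $1/2$.
  This event depends only on the lengths. Given the lengths, the $r$
  segments are independent copies of $X_1^k$. Word $z$ belongs to the
  vocabulary of one of them with probability
  $1-(1-p_z)^r\ge\frac12\min\{1,rp_z\}$. Therefore
  \begin{align}
    \E\norm{\Sigma(Y_1^{n'})}\ge\frac A4-(2r+1)\delta(n')
    \ge\frac{n^{b'}}{9}
  \end{align}
  for large $n$. As $n'=O(n^{4-3b})$, we obtain
  $\beta_\Sigma(Y)\ge b'/(4-3b)$. Let $b\to\beta$.
\end{proof}

\noindent\emph{Remark:} Suppose that a consistent transform satisfies
$\beta_\Sigma\ge\beta_H$ for all stationary processes. Since $\beta_H$
can be arbitrarily close to $1$ \cite[Section 3.1]{Local}, its Heaps
exponent comes arbitrarily close to $1$ on ergodic processes with bounded
mutual information.

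\section{Vocabularies as codes}
\label{secMeasure}

Theorem \ref{theoFactor} suggests that the logarithmic factor may vanish
when the defect is almost linear. We now consider the ideal case, in
which the length of the code is the weight of the vocabulary and nothing
else. Section \ref{secLambda} introduces the function that governs this
case. Sections \ref{secSubstrings} and \ref{secConverse} prove matching
bounds.

\subsection{Iterated logarithms}
\label{secLambda}

Define $\Lambda(x):=1$ for $x\le e$ and
$\Lambda(x):=\ln x\cdot\Lambda(\ln x)$ for $x>e$. Thus $\Lambda(x)$ is
the product of those iterated natural logarithms of $x$ that exceed $1$.
It is continuous, nondecreasing, and piecewise smooth.

The function $g(x):=x\Lambda'(x)/\Lambda(x)$ vanishes for $x<e$ and
satisfies $g(x)=(1+g(\ln x))/\ln x$ for $x>e$. By induction, $g\le 1$,
and hence $g(x)\to 0$. So $\Lambda$ is slowly varying and
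$\Lambda(x)\le x$ for $x\ge 1$. Applying the recursion twice gives
$\Lambda(x)\le\ln x\,(\ln\ln x)^2$ for large $x$.

Put $\nu(a,b):=\int_a^b dx/(x\Lambda(x))$. We have
\begin{align}
  \label{Nu}
  \nu(\ln x,x)&=1,
  &
  \nu(x,x^c)&\le\frac{\ln c}{\Lambda(\ln x)}
  \qquad\text{for } x\ge e,\ c\ge 1.
\end{align}
The identity holds for $x=e$, and the derivative of its left-hand side
vanishes by the recursion. The inequality follows from
$\Lambda(t)\ge\ln t\cdot\Lambda(\ln x)$ for $t\ge x$.

The identity explains the role of $\Lambda$. In a random text of length
$n$, only substrings with lengths between about $\log n$ and $n$ are
mostly distinct. Their weights must add up to the code length, whatever
$n$ is.

\subsection{The weight of substrings}
\label{secSubstrings}

Let $\ell(z)$ be the length of the code from Theorem \ref{theoExistence}
with $\gamma=0$. By (\ref{Criterion}), we have
$\ell(z)\le\abs{z}\log m+o(\abs{z})$. In this subsection, $\Sigma(u)$ is
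the set of all nonempty substrings of $u$, with the source-independent
weights
\begin{align}
  \label{Weights}
  \norm{z}&:=\alpha_{\abs{z}}\frac{\ell(z)}{\abs{z}},
  &
  \alpha_k&:=\frac{1}{k\Lambda(k)}
  \Big(1+\frac{4}{\Lambda(\ln\ln(k+2))}\Big).
\end{align}
Note that $\Sigma(uv)\supseteq\Sigma(u)\cup\Sigma(v)$, so no word is ever
lost.

\begin{theorem}
  \label{theoMeasure}
  There is a polynomial-time universal code $B$ such that
  \begin{align}
    \label{Measure}
    \abs{B(u)}=\norm{\Sigma(u)}+O(n/\log^2n)
    \qquad\text{for all } u\in\X^n.
  \end{align}
  The defect satisfies $\delta(n)\le(\ln m+o(1))\,n/\Lambda(n)$.
  Moreover, for every stationary process and uniformly in $1\le i<n$,
  \begin{align}
    \label{MeanDefect}
    \E N(X_1^i,X_{i+1}^n)\le(h\ln 2+o(1))\frac{n}{\Lambda(n)}.
  \end{align}
\end{theorem}

\noindent\emph{Remark:} It follows that for $\abs{uv}=n$,
\begin{align}
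  J_B(u;v)=\norm{\Sigma(u)\cap\Sigma(v)}-N(u,v)+O(n/\log^2n).
\end{align}
The mutual information is the weight of the shared words minus the weight
of the words created at the junction.

\begin{proof}
  Write $\norm{\Sigma(u)}=\sum_k\alpha_kW_k(u)$, where
  \begin{align}
    W_k(u):=\frac1k\sum_{z\in\Sigma(u)\cap\X^k}\ell(z).
  \end{align}

  \emph{The code.} Put $k_1:=\lfloor\ln^3n\rfloor$,
  $k_2:=\lfloor\sqrt n\rfloor$, and $\eta:=1/\Lambda(\ln\ln n)$. For
  large $n$, (\ref{Nu}) gives
  \begin{align}
    \nu(\ln^3n,\sqrt n)=1-\nu(\ln n,\ln^3n)-\nu(\sqrt n,n)
    \ge 1-\eta\ln 6\ge 1-2\eta.
  \end{align}
  Hence $\sum_{k=k_1}^{k_2}\alpha_k\ge(1+4\eta)(1-2\eta)\ge 1$ as soon as
  $\eta\le 1/4$. So some $k\in[k_1,k_2]$ satisfies
  $W_k(u)\le\norm{\Sigma(u)}$.

  For this $k$ and an offset $0\le o<k$, cut $u$ into a prefix of length
  $o$, consecutive blocks of length $k$, and a suffix shorter than $k$.
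  We transmit $n$, $k$, $o$, and the letters of the prefix and the
  suffix. A block that also occurs at an earlier starting position is
  replaced by a pointer to that position. Any other block $z$ is written
  with $\ell(z)$ bits. One bit per block tells the two cases apart.

  The first occurrence of each string in $\Sigma(u)\cap\X^k$ is a block
  for exactly one offset. Thus the written blocks cost $W_k(u)$ on
  average over the offsets, and at most this much for the best offset.
  Everything else costs $O(\sqrt n+(n/k_1)\log n)=O(n/\log^2n)$. The
  description is self-delimiting. We compute $\norm{\Sigma(u)}$ to within
  $1$ and pad the description to obtain (\ref{Measure}). The finitely
  many short texts are written out verbatim. All steps take polynomial
  time.

  \emph{Universality.} Let the process be stationary ergodic, with shift
  $\tau$, and put $\phi_K:=\sup_{k\ge K}\ell(X_1^k)/k$. These random
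  variables are uniformly bounded and decrease to $h$ almost surely. For
  $k\ge K$, we have
  \begin{align}
    W_k(X_1^n)\le\sum_{i=0}^{n-1}\phi_K\circ\tau^i.
  \end{align}
  Let $k_0:=\lfloor\frac12\log_mn\rfloor$. The words of length at most
  $k_0$ have total weight $O(\sqrt n)$. By (\ref{Nu}),
  \begin{align}
    \sum_{k_0<k\le n}\alpha_k\le(1+o(1))\,\nu(k_0,n)=1+o(1).
  \end{align}
  The ergodic theorem now gives
  $\limsup_n\norm{\Sigma(X_1^n)}/n\le\E\phi_K$ almost surely, and
  $\E\phi_K\to h$ as $K\to\infty$. The same estimates show that
  $\norm{\Sigma(u)}=O(n)$ uniformly. By (F1) and bounded convergence, the
  code is universal.

  \emph{The defect.} A word created at the junction has an occurrence
  that crosses it. For $\abs{uv}=n$, there are at most $\min\{k,n-k+1\}$
  crossing occurrences of length $k$. As $\Lambda$ is slowly varying,
  \begin{align}
    \sum_{k=1}^n\alpha_k\min\{k,n-k+1\}
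    \sim\frac{n}{\Lambda(n)}\int_0^1\frac{\min\{x,1-x\}}{x}\,dx
    =\frac{n\ln 2}{\Lambda(n)}.
  \end{align}
  Terms with bounded $k$ are negligible. Since
  $\ell(z)/\abs{z}\le\log m+o(1)$, we obtain the bound for $\delta(n)$.
  Since $\E\ell(X_1^k)/k\to h$ by (F2), we obtain (\ref{MeanDefect}).
\end{proof}

\subsection{The converse}
\label{secConverse}

Both constants in Theorem \ref{theoMeasure} are optimal. The competitors
need not be universal or computable, and they may be tailored to the
source.

\begin{theorem}
  \label{theoConverse}
  Let $\Sigma$ be any vocabulary transform such that $\norm{\Sigma(u)}$
  is bounded by a polynomial in $\abs{u}$. Suppose that some code
  satisfies $\abs{B(u)}\le\norm{\Sigma(u)}+o(\abs{u})$ uniformly in $u$.
  Then for every stationary process,
  \begin{align}
    \limsup_{p\to\infty}\frac{\Lambda(2^p)}{2^p}\,
    \E N\big(X_1^{2^{p-1}},X_{2^{p-1}+1}^{2^p}\big)\ge h\ln 2.
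  \end{align}
  In particular, $\limsup_n\delta(n)\Lambda(n)/n\ge\ln m$.
\end{theorem}
\begin{proof}
  Suppose that the upper limit is less than $c$. Let $n$ be a large power
  of two and let $k=k(n)$ be as in Section \ref{secFactor}. By (F1),
  Lemma \ref{lemDyadic}, and stationarity,
  \begin{align}
    nh-o(n)\le\E\norm{\Sigma(X_1^n)}
    \le\sqrt n\,k^{O(1)}+cn\sum_{k<2^p\le n}\frac{1}{\Lambda(2^p)}.
  \end{align}
  We have $1/\Lambda(2^p)\le\nu(2^{p-1},2^p)/\ln 2$. So the last sum is
  at most $\nu(k,n)/\ln 2$, which tends to $1/\ln 2$ by (\ref{Nu}). Hence
  $c\ge h\ln 2$. For the second claim, take independent uniform letters,
  for which $h\ln 2=\ln m$.
\end{proof}

\section{Learned vocabularies}
\label{secLearned}

Section \ref{secBounds} shows that consistency prevents a vocabulary from
tracking Hilberg's law. For comparison, we examine a vocabulary that
admits a word only after the text has supplied evidence for it. Its words
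are prediction contexts rather than tokens of a segmentation, and they
have unit weights.

Call a set $S\subseteq\X^*$ a tree if it contains all suffixes of its
elements. The context of position $i$ in $x_1^n$ is the shortest suffix
of $x_1^{i-1}$ outside $S$. For a finite tree, at most $\#S$ positions
have no context, and there are at most $m\#S+1$ contexts. Let $M_S(u)$ be
the sum, over the contexts, of $M(T)$ for the sequence $T$ of letters
that occur in that context.

We can describe $u\in\X^n$ by $n$, the tree, the letters without a
context, the letter counts for each context, and one rank. For a suitable
integer $c$, this self-delimiting description takes at most
$\lceil M_S(u)\rceil+cL(n)(\#S+1)$ bits. We double the penalty by padding
and define
\begin{align}
  \abs{B(u)}:=\min_S\big[\lceil M_S(u)\rceil+2cL(n)(\#S+1)\big].
\end{align}
Let $\Sigma(u)$ be a minimizing tree. It consists of substrings of $u$,
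so the usual bottom-up pruning \cite{CsiszarTalata} finds it in
polynomial time.

We also recall the Santa Fe source with parameter $\beta\in(0,1)$, over
the alphabet $\{0,1,2\}$ \cite{Debowski11}. Let $K_i$ be independent with
$P(K_i=k)\propto k^{-1/\beta}$, and let $Z=(Z_k)_{k\ge1}$ be fair
independent bits, independent of the $K_i$. The source is the stationary
concatenation of the statements $b(K_i)Z_{K_i}2$, where $b(k)$ is the
binary expansion of $k$.

\begin{theorem}
  \label{theoLearned}
  This code is universal and satisfies
  \begin{align}
    \label{TreeMI}
    J_B(u;v)\le 2cL(\abs{uv})(\#\Sigma(uv)+1)+2.
  \end{align}
  For every stationary process, $\beta_\Sigma=\beta_B\ge\beta_H$. For a
  stationary Markov process of any order, $\E\#\Sigma(X_1^n)=O(1)$. For
  the Santa Fe source, $\beta_\Sigma=\beta_H=\beta$.
\end{theorem}
\begin{proof}
  Taking for $S$ all strings shorter than $k$ and using
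  (\ref{Multinomial}), we obtain (\ref{Criterion}). A position that has a
  context in $u$ or $v$ has the same context in $uv$. Hence
  $M_S(u)+M_S(v)\le M_S(uv)$, and the choice $S=\Sigma(uv)$ gives
  (\ref{TreeMI}). Thus $\beta_B\le\beta_\Sigma$. The unpadded
  descriptions also form a code, so (F1) yields
  \begin{align}
    \label{Slack}
    cL(n)\,\E\#\Sigma(X_1^n)\le\E\abs{B(X_1^n)}-nh.
  \end{align}
  By (\ref{BetaB}), we conclude that $\beta_\Sigma=\beta_B\ge\beta_H$.

  Next, let $S^\circ$ be a possibly infinite tree such that the law of
  each letter given the whole past depends only on the shortest suffix of
  the past outside $S^\circ$. Let $S_n$ consist of those elements of
  $S^\circ$ that occur in $X_1^n$. Applying (\ref{Multinomial}) with the
  true conditional probabilities gives $\E M_{S_n}(X_1^n)\le nh$. By
  (\ref{Slack}),
  \begin{align}
    \label{TrueTree}
    \E\#\Sigma(X_1^n)\le 2\,\E\#S_n+3.
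  \end{align}
  For a Markov process, $S^\circ$ can be taken finite.

  For the Santa Fe source conditioned on $Z$, we can take
  $S^\circ=\{0,1\}^*$. The statement with index $k$ overlaps $X_1^n$ with
  probability $O((n+\log k)k^{-1/\beta})$ and has $O(\log^22k)$
  substrings. Truncating the probabilities at $1$ and summing over $k$,
  we obtain $\E\#S_n\le n^{\beta+o(1)}$ uniformly in $Z$. So
  $\beta_\Sigma\le\beta$ by (\ref{TrueTree}).

  The opposite bound is the argument about facts from \cite{Debowski11}.
  Let $A$ be the set of indices whose statements occur in $X_1^n$
  completely, with the preceding letter $2$. Each $k\le n^\beta$ belongs
  to $A$ with probability bounded away from zero for large $n$. Set $A$
  is independent of $Z$, and $X_1^n$ determines both $A$ and
  $(Z_k)_{k\in A}$. The entropy rate is the average of the entropy rates
  given $Z$ \cite{GrayDavisson}, so $H(X_1^n|Z)\ge nh$. Therefore
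  \begin{align}
    H(X_1^n)-nh\ge I(X_1^n;Z)\ge\E\#A=\Omega(n^\beta),
  \end{align}
  and $\beta_H\ge\beta$ by (F3).
\end{proof}

By Theorem \ref{theoRigidity}, this vocabulary violates (\ref{Doubling})
for all $\rho<2$ and $\kappa<1$. It succeeds because repetition can turn
an arbitrary string into a rich source of words.

\section{Conclusion}
\label{secConclusion}

If consistency means stability under concatenation, the tokenization
sought in \cite{Local} exists and is computable in polynomial time. Its
shared vocabulary determines the mutual information of a universal code
up to one logarithm, and the power of the logarithm is optimal. When the
vocabulary is required to account for the whole code length, the optimal
defect is known together with its constant.

The same requirements, however, make the vocabulary almost linear on
every source of positive entropy rate. For such sources, a consistent
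tokenization cannot both bound the mutual information of a universal code
up to a polylogarithmic factor and follow Heaps' law with an exponent
below one. An explanation of Heaps' law along these lines has to let the
vocabulary depend on accumulated evidence, as in Section
\ref{secLearned}, or restrict the class of sources.

Some questions remain. We have determined the power of $\log n$ in
Theorem \ref{theoExistence} but not the lower-order factors. We have not
decided whether the vocabularies of the minimal grammars in \cite{Local}
have the same rate as their intersections. Finally, Theorem
\ref{theoLearned} does not assert that $\beta_\Sigma=\beta_H$ for hidden
Markov sources, and it would be desirable to obtain its conclusions with
a genuine segmentation of the text.

\begin{thebibliography}{99}

\bibitem{KiefferYang} J.~C. Kieffer and E.~Yang, ``Grammar-based codes: A
new class of universal lossless source codes,'' \emph{IEEE Trans. Inf.
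Theory}, vol.~46, pp.~737--754, 2000.

\bibitem{Debowski11} {\L}.~D\k{e}bowski, ``On the vocabulary of
grammar-based codes and the logical consistency of texts,'' \emph{IEEE
Trans. Inf. Theory}, vol.~57, pp.~4589--4599, 2011.

\bibitem{Hilberg} W.~Hilberg, ``Der bekannte Grenzwert der
redundanzfreien Information in Texten -- eine Fehlinterpretation der
Shannonschen Experimente?'' \emph{Frequenz}, vol.~44, pp.~243--248, 1990.

\bibitem{Heaps} H.~S. Heaps, \emph{Information Retrieval: Computational
and Theoretical Aspects}. Academic Press, 1978.

\bibitem{Debowski18} {\L}.~D\k{e}bowski, ``Is natural language a
perigraphic process? The theorem about facts and words revisited,''
\emph{Entropy}, vol.~20, art.~85, 2018.

\bibitem{Debowski21} {\L}.~D\k{e}bowski, ``A refutation of finite-state
language models through Zipf's law for factual knowledge,''
\emph{Entropy}, vol.~23, art.~1148, 2021.

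\bibitem{Debowski25} {\L}.~D\k{e}bowski, ``From Zipf's law to neural
scaling through Heaps' law and Hilberg's hypothesis,'' arXiv:2512.13491.

\bibitem{Local} {\L}.~D\k{e}bowski, ``Local grammar-based coding
revisited,'' arXiv:2209.13636.

\bibitem{Mehlhorn} K.~Mehlhorn, R.~Sundar, and C.~Uhrig, ``Maintaining
dynamic sequences under equality tests in polylogarithmic time,''
\emph{Algorithmica}, vol.~17, pp.~183--198, 1997.

\bibitem{Cormode} G.~Cormode and S.~Muthukrishnan, ``The string edit
distance matching problem with moves,'' \emph{ACM Trans. Algorithms},
vol.~3, no.~1, 2007.

\bibitem{ColeVishkin} R.~Cole and U.~Vishkin, ``Deterministic coin
tossing with applications to optimal parallel list ranking,''
\emph{Inform. Control}, vol.~70, pp.~32--53, 1986.

\bibitem{Raskhodnikova} S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, and
A.~Smith, ``Sublinear algorithms for approximating string
compressibility,'' \emph{Algorithmica}, vol.~65, pp.~685--709, 2013.

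\bibitem{Yeung} R.~W. Yeung, ``A new outlook on Shannon's information
measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~466--474, 1991.

\bibitem{Steudel} B.~Steudel, D.~Janzing, and B.~Sch\"olkopf, ``Causal
Markov condition for submodular information measures,'' arXiv:1002.4020.

\bibitem{RissanenPrior} J.~Rissanen, ``A universal prior for integers and
estimation by minimum description length,'' \emph{Ann. Statist.},
vol.~11, pp.~416--431, 1983.

\bibitem{RissanenContext} J.~Rissanen, ``A universal data compression
system,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp.~656--664, 1983.

\bibitem{CsiszarTalata} I.~Csisz\'ar and Z.~Talata, ``Context tree
estimation for not necessarily finite memory processes, via BIC and
MDL,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~1007--1016, 2006.

\bibitem{BarronCover} A.~R. Barron and T.~M. Cover, ``Minimum complexity
density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37,
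pp.~1034--1054, 1991.

\bibitem{GrayDavisson} R.~M. Gray and L.~D. Davisson, ``The ergodic
decomposition of stationary discrete random processes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~20, pp.~625--636, 1974.

\end{thebibliography}

\end{document}
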